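# Green–Bessel SVGD on Euclidean Space: Near-Optimal Last-Iterate Rates and Unconditional Propagation of Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the noiseless Green–Bessel Stein variational gradient descent (SVGD) of Teolis and de Hoop reaches Monte Carlo accuracy on $\mathbb R^d$ and keeps it for all later times. The targets include every finite Gaussian mixture and every polynomial potential with positive leading form. With sufficient smoothing, and from any initial law of finite relative entropy, the expected squared discrepancy of the $N$-particle cloud at time $t$ is $O(1/t+1/N)$. At a time of order $N$, selected from the particle speeds, the cloud integrates smooth functions with error $1/N$ up to logarithms. No equally weighted configuration improves either exponent of $N$. The discrepancy bound persists at every iteration of an Euler scheme with an inexact kernel. For potentials of at most quadratic growth and bounded initial density ratios, we also prove population well-posedness and uniform-in-time propagation of chaos. The main estimate controls the unbounded self-interaction of particles in the tails by a positive commutator.

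## 1. Introduction

How well do $N$ deterministically interacting particles represent a distribution on $\mathbb R^d$ after running for an arbitrarily long time? For SVGD [10], the known Monte Carlo rates concern averages over the history of the algorithm. A user keeps only the current empirical measure $\mu_t^N$.

Teolis and de Hoop [15] constructed a target-adapted kernel for which SVGD also decreases a maximum mean discrepancy (MMD), denoted by $D$. On compact manifolds they deduced a last-iterate bound of order $t^{-1/2}+(\log N)^{-1/2}$. On $\mathbb R^d$ their conclusion has no particle rate, and it depends on a regularity and transport hypothesis that they leave open.

For the same particle system on $\mathbb R^d$, started independently from $\rho_0$, we prove
$$
\mathbb E\sup_{u\ge t}D(\mu_u^N,\pi)^2\le C\Big(\frac{1+\operatorname{KL}(\rho_0\mid\pi)}{t}+\frac1N\Big). \tag{1.1}
$$
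There is no hypothesis on the dynamics and no relation between $t$ and $N$.

### 1.1. One energy and one Jacobian

Relative to $\pi^{\otimes N}$, the particle flow expands volume at rate $N(I^2-\Sigma)$. Here $I$ is the kernel Stein discrepancy (KSD), which dominates $D$, and $\Sigma$ is a self-interaction term. The total volume is one, so sustained expansion is possible only on a very small set of initial configurations. If $\Sigma$ can be controlled, then $I$ must be small at some time. Monotonicity of $D$ carries this information to all later times.

On a compact manifold $\Sigma\le C/N$, and the argument is a direct combination of the joint-law entropy method of [4] with the monotonicity in [15].

### 1.2. Why the tails need a new estimate

On $\mathbb R^d$ the kernel diagonal grows like the reciprocal of the target density, up to powers of $|x|$. One remote particle can make both $\Sigma$ and $I^2$ arbitrarily large, so size estimates do not determine the sign of their difference.

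We show that a large self-interaction forces motion. Testing the particle velocity against an outward vector field produces a positive quadratic form that measures the energy stored in the tails. This form dominates the tail part of $\Sigma$, because an occupied region carries mass at least $1/N$. Any volume lost through self-interaction is then paid for by the decrease of a moment or of $D$ itself.

### 1.3. Results and scope

Theorem 2.2 proves (1.1), together with exponential concentration and a statement for almost every initial configuration. Theorem 2.3 improves the integration error for smooth observables from $N^{-1/2}$ to $N^{-1}$, up to logarithms. Proposition 2.4 shows that both exponents are optimal.

Theorem 2.5 makes the Euclidean propagation-of-chaos conclusion of [15] unconditional and extends it to mixtures with unequal covariances. Theorem 2.6 treats time discretization and kernel approximation, two further questions raised in [15, §10].

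Constants may depend on the dimension and on the target, including its spectral gap.

### 1.4. Relation to existing work

The kernel, its realization as a matrix Stein kernel, and the use of a common monotone energy are due to [15]. That construction builds on Laplacian adjusted Wasserstein gradient descent [7] and on MMD flow [2]. For population equations, see also the entropy argument of [9] on closed manifolds and the local strong convergence theorem of [8] on the torus.

Shi and Mackey [14] gave the first finite-particle rate for SVGD. Banerjee, Balasubramanian and Ghosal [4] obtained the Monte Carlo rate for time averages by differentiating the entropy of the joint law. Our Jacobian computation is a pathwise form of their identity. Liu, Ghosh, Lu and Nowicki [11] weakened the assumptions in discrete time, again for averaged iterates.

The uniform-in-time results of [3] control the full empirical measure in physical time for Gaussian targets with bilinear kernels. Those of [5] require Langevin noise. We know of no earlier rate, valid at all times, for the full cloud of a noiseless SVGD with a general non-Gaussian target on $\mathbb R^d$.

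Xu, Korba and Slepčev [16] proved that optimal configurations can beat independent sampling, and observed such gains numerically for particle methods. Chen et al. [6] showed that stationary configurations have integration error $o(\mathrm{MMD})$ when their MMD tends to zero. Lemma 5.1 is a quantitative form of that phenomenon for the present kernel.

| Work | Setting | Particle conclusion |
|---|---|---|
| [4], [11] | SVGD on $\mathbb R^d$ | Squared KSD $O(1/N)$ for time averages |
| [3] | Gaussian target, bilinear kernel | Physical-time Wasserstein control |
| [5] | Positive Langevin noise | Physical-time KSD and Wasserstein control |
| [15] | Green–Bessel, compact manifold | $D\lesssim t^{-1/2}+(\log N)^{-1/2}$ |
| [15] | Green–Bessel, $\mathbb R^d$ | Conditional consistency |
| This paper | Green–Bessel, $\mathbb R^d$ | $D\lesssim t^{-1/2}+N^{-1/2}$, unconditionally |

Three tools come from other subjects. Lemma 3.3 is a commutator estimate of the kind used for modulated energies [13] and postulated in [15, §8]. Its application to an outward field follows the positive-commutator principle of Mourre [12]. The uniqueness proof uses an Osgood argument in the manner of Yudovich [17].

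### 1.5. Organization of the proof

Section 2 states the results. Section 3 proves the transport identity, and Section 4 uses it to bound the self-interaction. Section 5 derives the particle rates and their optimality. Sections 6 and 7 treat the population limit and the numerical scheme. The appendices contain the weighted Sobolev estimates and the verification for mixtures.

## 2. Framework and main results

### 2.1. The target class

Write $\langle x\rangle=(1+|x|^2)^{1/2}$.

**Assumption 2.1.** The target is a probability measure $\pi=e^{-V}dx$ with $V\in C^\infty(\mathbb R^d)$. For some $p>1$, with $m(x)=\langle x\rangle^{p-1}$, the following hold for every $k\ge1$:

- **(V1)** $|\nabla^kV|\le C_km^k$.
- **(V2)** $x\cdot\nabla V(x)\ge c_0|x|^p-C_0$, where $c_0>0$.
- **(V3)** $|(x\cdot\nabla)\nabla^kV(x)|=o\big(|x|\,m(x)^{k+1}\big)$ as $|x|\to\infty$.

These conditions imply $c|x|^p-C\le V(x)\le C\langle x\rangle^p$. Condition (V3) improves on (V1) only in the radial direction.

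The assumption holds with $p=2$ whenever (V2) holds and all derivatives of $V$ of order at least two are bounded. This covers every Euclidean target in [15]. It holds for polynomials of degree $p$ whose leading form is positive away from zero. Appendix B verifies it for every finite mixture of nondegenerate Gaussians.

Assumption 2.1 is in force throughout. We fix an integer $r>d/2$ and put $s=r+1$. Unless stated otherwise, constants $c,C>0$ depend only on $V$, $p$ and $r$.

### 2.2. The discrepancy and the dynamics

Let $\operatorname{div}_\pi w=\operatorname{div}w-w\cdot\nabla V$ and $A=-\operatorname{div}_\pi\nabla$. By Lemma 3.1, $A$ has an orthonormal eigenbasis $(\varphi_n)$ in $L^2(\pi)$, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. Following [15], define
$$
G(x,y)=\sum_{n\ge1}\frac{\varphi_n(x)\varphi_n(y)}{\lambda_n(1+\lambda_n)^r},\qquad
\|g\|_{\mathcal H}^2=\sum_{n\ge1}\lambda_n(1+\lambda_n)^r\langle g,\varphi_n\rangle_{L^2(\pi)}^2,
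$$
and
$$
D(\mu,\nu)=\sup\{(\mu-\nu)(g):g\in C_c^\infty,\ \|g\|_{\mathcal H}\le1\},\qquad D(\mu)=D(\mu,\pi).
$$
The seminorm ignores constants, and $\mathcal H$ denotes the Hilbert space of centered functions on which it is finite. For empirical $\mu$, the quantity $D(\mu)$ is equivalent to the worst integration error over the unit ball of functions with $s$ derivatives in $L^2(\pi)$.

If $D(\mu)<\infty$, let $\Phi_\mu\in\mathcal H$ represent $\mu-\pi$, so that
$$
\langle\Phi_\mu,g\rangle_{\mathcal H}=(\mu-\pi)(g),\qquad \|\Phi_\mu\|_{\mathcal H}=D(\mu).
$$
For $\mu=N^{-1}\sum_j\delta_{x_j}$ one has $\Phi_\mu=N^{-1}\sum_jG(\cdot,x_j)$. The particle and population equations are
$$
\dot X_i=-\frac1N\sum_{j=1}^N\nabla_1G(X_i,X_j),\qquad \mu_t^N=\frac1N\sum_{i=1}^N\delta_{X_i(t)}, \tag{2.1}
$$
$$
\partial_t\rho_t=\operatorname{div}(\rho_t\nabla\Phi_{\rho_t}). \tag{2.2}
$$
System (2.1) is SVGD for the matrix kernel of [15, §3]. Its KSD and its root-mean-square speed are given by
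$$
I(\mu)^2=\sum_{n\ge1}\frac{\mu(\varphi_n)^2}{(1+\lambda_n)^r}\ \ge\ \lambda_1D(\mu)^2,\qquad
\Theta(\mu)^2=\mu(|\nabla\Phi_\mu|^2). \tag{2.3}
$$

### 2.3. The last-iterate theorem

Set
$$
\varepsilon_N=\begin{cases}N^{-1},& r>\dfrac{dp}{2(p-1)},\\[4pt] N^{-1}\log^{d/p}(eN),&\text{otherwise.}\end{cases}
$$
For $p=2$ the first case is $r>d$, which contains the range $r>2d+10$ of [15].

Let $P_0$ be the law of the initial configuration, and put $\mathsf H=N^{-1}\operatorname{KL}(P_0\mid\pi^{\otimes N})$. For independent particles with law $\rho_0$, this is $\operatorname{KL}(\rho_0\mid\pi)$.

**Theorem 2.2 (Last-iterate rate on $\mathbb R^d$).** System (2.1) has a unique solution for all $t\ge0$ from every configuration. For all $N\ge1$ and $t>0$,
$$
\int\exp\Big(cN\int_0^tI(\mu_u^N)^2\,du\Big)\,d\pi^{\otimes N}\le e^{N(1+t\varepsilon_N)}, \tag{2.4}
$$
where the outer integral is over initial configurations. Consequently:

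1. For every $P_0$,
$$
\mathbb E\sup_{u\ge t}D(\mu_u^N)^2\le C\delta,\qquad \delta:=\frac{1+\mathsf H}{t}+\varepsilon_N. \tag{2.5}
$$
If $\delta\le1$, then also $\mathbb E\sup_{u\ge t}W_1(\mu_u^N,\pi)\le C\delta^{1/(2r+2)}$.
2. If $P_0\le M^N\pi^{\otimes N}$, then with probability at least $1-e^{-N}$,
$$
D(\mu_t^N)^2\le C\Big(\frac{1+\log M}{t}+\varepsilon_N\Big)\quad\text{for all }t\ge1.
$$
3. For Lebesgue-almost every initial configuration, $\lim_{t\to\infty}D(\mu_t^N)^2\le C\varepsilon_N$.

Statement (1) requires neither independence nor integrability of the initial discrepancy. With $r=\lfloor d/2\rfloor+1$, bounded $\mathsf H$ and $t\ge N$, it gives a Wasserstein error at most $N^{-1/(d+4)}$ up to logarithms. For comparison, the optimal quantization order is $N^{-1/d}$.

### 2.4. Smooth observables and optimality

Fix $\nu\ge0$. Let $\mathcal F$ consist of the functions $g\in C^{3r+2}$ with $|\nabla^jg|\le\langle x\rangle^\nu$ for $0\le j\le3r+2$, and put
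$$
\operatorname{Err}(\mu)=\sup_{g\in\mathcal F}|\mu(g)-\pi(g)|.
$$
Constants in statements about $\operatorname{Err}$ may depend on $\nu$. Independent samples from $\pi$ have expected error at least $cN^{-1/2}$.

**Theorem 2.3 (Integration error of order $1/N$).** There is $\kappa<\infty$ with the following property. Given $t>0$, let $\tau$ be the earliest minimizer of $u\mapsto\Theta(\mu_u^N)$ on $[t,2t]$. Then
$$
\mathbb E\operatorname{Err}(\mu_\tau^N)\le C\log^\kappa(eN)\Big(\frac{1+\mathsf H}{t}+\frac1N\Big).
$$
For almost every initial configuration, $\limsup_{t\to\infty}\operatorname{Err}(\mu_t^N)\le CN^{-1}\log^\kappa(eN)$.

**Proposition 2.4 (Lower bounds).** There is $\kappa'<\infty$ such that, for all large $N$, every $N$-point empirical measure satisfies
$$
\min\{D(\mu)^2,\operatorname{Err}(\mu)\}\ge cN^{-1}(\log N)^{-\kappa'}.
$$

### 2.5. Uniform-in-time propagation of chaos

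A *bounded solution* of (2.2) is a weakly continuous distributional solution $\rho_t=f_t\pi$, consisting of probability measures, with $\|f_t\|_\infty$ bounded on finite time intervals.

**Theorem 2.5 (Unconditional population limit).** Let $1<p\le2$, and let $\rho_0=f_0\pi$ be a probability measure with $f_0\in L^\infty$. Equation (2.2) has a unique bounded solution on $[0,\infty)$. If the particles start independently with law $\rho_0$, then
$$
\mathbb E\sup_{t\ge0}\big[D(\mu_t^N,\rho_t)+W_1(\mu_t^N,\rho_t)\big]\longrightarrow0\qquad(N\to\infty).
$$

### 2.6. Inexact kernels and finite steps

**Theorem 2.6 (Errors do not accumulate).** There are $a_0,a<\infty$ such that the following holds for $N\ge2$ and $1\le R\le N$. Let $K_N$ be the closed ball of radius $a_0(\log N)^{1/p}$ about the origin. Let $\widetilde G\in C^2$ be symmetric, and suppose that
$$
\|\widetilde G-G\|_{C^2(K_N\times K_N)}\le N^{-a},\qquad 0<\eta\le N^{-a}.
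$$
Let $\mu_k$ be the empirical measure after $k$ simultaneous updates
$$
x_i\longmapsto x_i-\frac\eta N\sum_j\nabla_1\widetilde G(x_i,x_j).
$$
If $P_0$ is concentrated on $\{D\le R\}$, then for every $n\ge1$,
$$
\mathbb E\sup_{k\ge n}D(\mu_k)^2\le C\Big(\frac{R+\mathsf H}{n\eta}+\varepsilon_N\Big).
$$

The kernel $\widetilde G$ may be a finite sum built from approximate eigenpairs. Neither its accuracy nor the step size depends on the number of iterations.

## 3. Cells, kernels, and the transport identity

The target density is nearly constant on balls of radius $1/m$. We measure derivatives at this scale and then compute how transport changes the energy.

### 3.1. Cells and weighted norms

Put $B_z=B(z,1/m(z))$ and $U=V+d\log m$. By (V1), each of $m$ and $e^{-V}$ is comparable on $2B_z$ to its value at $z$. Hence
$$
\pi(B_z)\asymp\pi(2B_z)\asymp e^{-U(z)}.
$$
The Vitali lemma gives a cover $\{B_z\}_{z\in\mathcal Z}$ of $\mathbb R^d$ with the balls $\frac15B_z$ disjoint. Nearby radii are comparable, so the balls $2B_z$ have bounded overlap.

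Fix a smooth function $0\le\chi\le1$, equal to one on $B(0,1)$ and supported in $B(0,2)$. Write $\chi_z=\chi(m(z)(\cdot-z))$.

Let $\|\cdot\|$ be the norm of $L^2(\pi)$, and define
$$
|h|_k=\sum_{j=0}^km^{k-j}|\nabla^jh|,\qquad \|h\|_k=\big\||h|_k\big\|,\qquad H^k_\pi=\{h:\|h\|_k<\infty\}.
$$

**Lemma 3.1.** The operator $A$ has compact resolvent, and $\lambda_1>0$. For each integer $k\ge0$, the space $H_\pi^k$ is the domain of $(1+A)^{k/2}$, it contains $C_c^\infty$ densely, and
$$
\|h\|_k\asymp\sum_{j\le k}\|\nabla^jh\|\asymp\|(1+A)^{k/2}h\|.
$$
If $k>j+d/2$, then
$$
|\nabla^jh(z)|^2\le C\,m(z)^{2j-2k}e^{U(z)}\|h\|_k^2. \tag{3.1}
$$

The proof is in Appendix A. Define the self-interaction by
$$
\Gamma(x)=\sum_{n\ge1}\frac{|\nabla\varphi_n(x)|^2}{\lambda_n(1+\lambda_n)^r},\qquad
\Sigma(\mu)=\frac1{N^2}\sum_{i=1}^N\Gamma(x_i).
$$

**Lemma 3.2.** The kernel $G$ is $C^2$, and its derivatives of order at most two are bounded by $Ce^{(U(x)+U(y))/2}$. Moreover $\Gamma\le Cm^{-2r}e^U$. Every empirical measure satisfies
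$$
\|\Phi_\mu\|_{s+1}\le CI(\mu)<\infty,\qquad \mu(A\Phi_\mu)=I(\mu)^2, \tag{3.2}
$$
$$
\max_i\langle x_i\rangle^p\le C\log\big(eN(1+D(\mu))\big). \tag{3.3}
$$
If each of $\mu,\mu'$ is empirical or has a bounded density ratio, then
$$
W_1(\mu,\mu')\le C\big(D(\mu,\mu')^{1/s}+D(\mu,\mu')\big). \tag{3.4}
$$

*Proof.* The functional $h\mapsto\partial^\alpha h(z)$ is bounded on $H_\pi^{r+|\alpha|}$ by (3.1). It is norm-continuous in $z$ by the local Hölder embedding. Therefore
$$
\sum_n(1+\lambda_n)^{-r-|\alpha|}|\partial^\alpha\varphi_n(z)|^2\le Cm(z)^{-2r}e^{U(z)},
$$
and the series converges locally uniformly by Dini's theorem. Cauchy–Schwarz gives the assertions about $G$, and the case $|\alpha|=1$ bounds $\Gamma$.

The case $\alpha=0$ shows that $I(\mu)<\infty$. Then (3.2) follows from the eigenfunction expansion of $\Phi_\mu$ and Lemma 3.1.

Empirical measures and measures with bounded density ratio act continuously on $H_\pi^s$. Their discrepancy can thus be tested against any element of that space. For small $c$, the function $e^{c\langle x\rangle^p}$ belongs to $H^s_\pi$. Hence $\mu(e^{c\langle x\rangle^p})\le C(1+D(\mu))$, which gives (3.3).

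Finally, mollify a $1$-Lipschitz function at scale $\epsilon\le1$. The uniform error is at most $C\epsilon$, and the mollified function has $\mathcal H$-seminorm at most $C\epsilon^{-r}$. Thus $W_1\le C(\epsilon+\epsilon^{-r}D)$, and optimizing in $\epsilon$ gives (3.4). ∎

### 3.2. Energy and volume

Let $b$ be the vector field of (2.1) on $(\mathbb R^d)^N$. It is $C^1$, and $b=-\frac N2\nabla(D^2)$. Along the flow,
$$
\frac d{dt}D(\mu_t^N)^2=-2\Theta(\mu_t^N)^2. \tag{3.5}
$$
By (3.3), each trajectory stays in a compact set and is therefore global.

Differentiating $b_i$ in $x_i$, including the term $j=i$, gives
$$
\operatorname{div}_{x_i}b_i-\nabla V(x_i)\cdot b_i=A\Phi_\mu(x_i)-\Gamma(x_i)/N.
$$
Summing over $i$ and using (3.2), we obtain
$$
\operatorname{div}_{\pi^{\otimes N}}b=N(I^2-\Sigma). \tag{3.6}
$$

### 3.3. The transport identity

Because $r$ is an integer, the energy has a local density. Put $S_k=A^{k/2}$ for even $k$ and $S_k=\nabla A^{(k-1)/2}$ for odd $k$. Let $\mathsf Sh$ be the vector with components $\binom r{k-1}^{1/2}S_kh$ for $1\le k\le s$. The binomial theorem gives
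$$
\langle g,h\rangle_{\mathcal H}=\int\mathsf Sg\cdot\mathsf Sh\,d\pi,\qquad |\mathsf Sh|\le C|h|_s. \tag{3.7}
$$
For a vector field $w\in C^s$, define
$$
\ell_w=\sum_{j=1}^sm^{1-j}|\nabla^jw|+\sum_{k=1}^{r}m^{-k}|(w\cdot\nabla)\nabla^kV|.
$$

**Lemma 3.3 (Transport identity).** With $C$ independent of $w$ and $h$,
$$
\Big|\langle h,w\cdot\nabla h\rangle_{\mathcal H}+\frac12\int(\operatorname{div}_\pi w)|\mathsf Sh|^2d\pi\Big|\le C\int\ell_w|h|_s^2\,d\pi \tag{3.8}
$$
in each of the following cases.

1. $h\in C^{s+1}$, and $h$, $w$ and their derivatives of the stated orders grow at most polynomially.
2. $h=\Phi_\mu$ with $\mu$ empirical, and $|\nabla^jw|=O(m^{j+1})$ for $0\le j\le s$. In this case the first term means $(\mu-\pi)(w\cdot\nabla\Phi_\mu)$.

*Proof.* Assign weight $j$ to a derivative of $V$ of order $j\ge1$. Each component of $S_k$ has the form $\sum_{1\le|\alpha|\le k}a_\alpha\partial^\alpha$, where $a_\alpha$ is a polynomial in these derivatives, homogeneous of weight $k-|\alpha|$. Hence
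$$
|a_\alpha|\le Cm^{k-|\alpha|},\qquad |w\cdot\nabla a_\alpha|\le C\ell_wm^{k-|\alpha|}.
$$
The commutator of this component with $w\cdot\nabla$, applied to $h$, is
$$
\sum_\alpha a_\alpha[\partial^\alpha,w\cdot\nabla]h-\sum_\alpha(w\cdot\nabla a_\alpha)\partial^\alpha h.
$$
Every term in the first sum contains at least one derivative of $w$. Leibniz's rule therefore bounds both sums by $C\ell_w|h|_k$. Thus
$$
\mathsf S(w\cdot\nabla h)=(w\cdot\nabla)\mathsf Sh+O(\ell_w|h|_s).
$$
Insert this into (3.7) and integrate $\frac12w\cdot\nabla|\mathsf Sh|^2$ by parts. This proves case (1).

For case (2), approximate $\Phi_\mu$ in $H_\pi^{s+1}$ by functions in $C_c^\infty$. The map $h\mapsto w\cdot\nabla h$ is bounded from $H_\pi^{s+1}$ to $H_\pi^r$. By the spectral theorem, the $\mathcal H$-pairing extends continuously to $H^{s+1}_\pi\times H^r_\pi$, and $\langle\Phi_\mu,g\rangle_{\mathcal H}=(\mu-\pi)(g)$ for $g\in H_\pi^r$. The two integrals also converge, since $\ell_w+|\operatorname{div}_\pi w|=O(m^2)$ and $m|h|_s\le|h|_{s+1}$. ∎

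## 4. Self-interaction in the tails

This section contains the main estimate. We apply the transport identity to the outward field
$$
\xi(x)=\langle x\rangle^{p-2}x=\nabla\big(\langle x\rangle^p/p\big).
$$
It satisfies $|\xi|\le m$. By (V2), $-\operatorname{div}_\pi\xi\ge cm^2$ outside a ball.

### 4.1. A positive commutator

Fix a smooth function $0\le\vartheta\le1$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. Let $F$ be either $U$ or $\langle x\rangle^p$. In both cases $|\nabla^kF|\le C_km^k$ for $k\ge1$. Consider the cutoff
$$
\zeta=\vartheta(\beta(F-L)),\qquad 0<\beta\le1.
$$
Call $z\in\mathcal Z$ *far* if $\zeta=1$ on $2B_z$, and *near* otherwise. Put
$$
\mathcal R=\sum_{z\text{ near}}m(z)^{-2r}\Big(\frac1N+\frac{e^{U(z)}}{N^2}\Big)+\int\zeta^2m^{-2r}d\pi.
$$

**Proposition 4.1.** There are $\beta\in(0,1]$, $L_0\ge0$ and $C_1>0$ such that, for both choices of $F$, all $L\ge L_0$, and every $N$-point empirical measure $\mu$,
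$$
\Sigma\le\tfrac14I^2+C_1\,\mu(\zeta\,\xi\cdot\nabla\Phi_\mu)+C\mathcal R. \tag{4.1}
$$

*Proof.* Write $\Phi=\Phi_\mu$, $\sigma=\mu-\pi$ and $w=\zeta\xi$. Define the tail energy
$$
\mathcal E=\int\zeta m^2|\mathsf S\Phi|^2d\pi.
$$
All constants in this proof are independent of $\beta$, $L$ and $N$.

*Step 1: inward motion controls the tail energy.* For $1\le j\le s$ we have $|\nabla^j\zeta|\le C\beta m^j$ and $|\nabla^j\xi|=o(m^{j+1})$. Condition (V3) gives $|(\xi\cdot\nabla)\nabla^kV|=o(m^{k+2})$. Given $\beta$, we can therefore choose $L_0$ so large that, for all $L\ge L_0$,
$$
\ell_w\le C\beta m^2,\qquad -\operatorname{div}_\pi w\ge c\zeta m^2-C\beta m^2.
$$
By (3.2), $\int m^2|\Phi|_s^2d\pi\le CI^2$. Lemma 3.3 now yields
$$
c\mathcal E\le\sigma(w\cdot\nabla\Phi)+C\beta I^2.
$$
Also
$$
|\pi(w\cdot\nabla\Phi)|\le\|\zeta m^{-r}\|\,\|m^{r+1}\nabla\Phi\|\le C\mathcal R^{1/2}I.
$$
Hence
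$$
c\mathcal E\le\mu(w\cdot\nabla\Phi)+C\beta I^2+C\mathcal R^{1/2}I. \tag{4.2}
$$

*Step 2: test functions on occupied cells.* Put $\gamma_z=m(z)^{-2r}e^{U(z)}$, and call $z$ *occupied* if $\mu(B_z)>0$. For $*\in\{\text{near},\text{far}\}$, let $\mathcal Z_*$ be the finite set of occupied indices of that type. Define
$$
g_*=\frac1N\sum_{z\in\mathcal Z_*}\gamma_z\chi_z.
$$
Each particle lies in an occupied cell, and $\Gamma\le C\gamma_z$ on $B_z$. Thus
$$
\Sigma\le C\big(\mu(g_{\rm near})+\mu(g_{\rm far})\big). \tag{4.3}
$$
Bounded overlap gives
$$
\big\|m^{-1}|g_*|_s\big\|^2\le\frac C{N^2}\sum_{z\in\mathcal Z_*}\gamma_z^2\,m(z)^{2r}e^{-U(z)}=\frac C{N^2}\sum_{z\in\mathcal Z_*}\gamma_z. \tag{4.4}
$$

For the near cells, the right side of (4.4) is at most $C\mathcal R$, and $\pi(g_{\rm near})\le C\mathcal R$. By (3.7),
$$
\mu(g_{\rm near})=\pi(g_{\rm near})+\int\mathsf S\Phi\cdot\mathsf Sg_{\rm near}\,d\pi\le C\mathcal R+C\mathcal R^{1/2}I. \tag{4.5}
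$$

For the far cells we use the equal weights. An occupied cell has mass at least $1/N$, so
$$
\frac1{N^2}\sum_{z\in\mathcal Z_{\rm far}}\gamma_z\le\mu(g_{\rm far}).
$$
Moreover $\zeta=1$ on the support of $g_{\rm far}$. Cauchy–Schwarz and (4.4) give
$$
\mu(g_{\rm far})\le\|\zeta m^{-r}\|\,\|m^rg_{\rm far}\|+\mathcal E^{1/2}\|m^{-1}\mathsf Sg_{\rm far}\|
\le C\big(\mathcal R^{1/2}+\mathcal E^{1/2}\big)\,\mu(g_{\rm far})^{1/2}.
$$
It follows that
$$
\mu(g_{\rm far})\le C(\mathcal R+\mathcal E). \tag{4.6}
$$

*Step 3: absorption.* Combining (4.2), (4.3), (4.5) and (4.6), we find
$$
\Sigma\le C_1\mu(w\cdot\nabla\Phi)+C\beta I^2+C\mathcal R^{1/2}I+C\mathcal R.
$$
Choose $\beta$ with $C\beta\le1/8$, and apply Young's inequality to the third term. ∎

### 4.2. Two choices of cutoff

A fixed radial cutoff handles configurations of large energy. A cutoff placed where a cell has target mass about $1/N$ gives the particle rate.

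**Corollary 4.2.** There are $D_*<\infty$ and a smooth function $0\le\psi\le\langle x\rangle^p$ such that every empirical measure satisfies
$$
\Sigma\le\tfrac12I^2+C_1\,\mu(\nabla\psi\cdot\nabla\Phi_\mu)\qquad\text{if }D\ge D_*, \tag{4.7}
$$
and, in all cases,
$$
\Sigma\le\tfrac12I^2+C\varepsilon_N+C\frac{\Theta^2}{\sqrt Y},\qquad Y:=D^2+\frac1N. \tag{4.8}
$$

*Proof.* First take $F=\langle x\rangle^p$ and $L=L_0$. Then $\zeta\xi=\nabla\psi$ for
$$
\psi(x)=\frac1p\int_0^{\langle x\rangle^p}\vartheta(\beta(y-L_0))\,dy.
$$
There are finitely many near cells, so $\mathcal R\le C$. By (2.3), the last term in (4.1) is at most $I^2/4$ once $D$ exceeds a fixed $D_*$. This proves (4.7).

Next take $F=U$ and $L=L_0+\log N$. Near cells satisfy $e^{U(z)}\le CN$, whereas $e^U\ge N$ on the support of $\zeta$. Since $|B_z|\asymp m(z)^{-d}$,
$$
\mathcal R\le C\int m^{d-2r}\min\{N^{-1},e^{-U}\}\,dx\le C\varepsilon_N.
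$$
For the last inequality, note that $m^{d-2r}$ is integrable when $r>dp/(2(p-1))$. Otherwise use $m^{d-2r}\le1$ and $U\ge c|x|^p-C$.

We have $\|\zeta m^2\|_{\mathcal H}\le C$ uniformly in $N$. Also $\pi(\zeta m^2)\le N^{-1/2}\pi(m^2e^{U/2})\le CN^{-1/2}$. Hence $\mu(\zeta m^2)\le C\sqrt Y$, and
$$
C_1\mu(\zeta\,\xi\cdot\nabla\Phi_\mu)\le CY^{1/4}\Theta\le\frac{\lambda_1}4Y+C\frac{\Theta^2}{\sqrt Y}.
$$
Now (4.1) and (2.3) give (4.8). ∎

## 5. Volume growth and the particle rates

Along a trajectory, the last terms in (4.7) and (4.8) are time derivatives. Their total contribution is therefore bounded independently of the running time.

### 5.1. Proof of Theorem 2.2

Global existence was proved in Section 3.2. Along the flow,
$$
\frac d{du}\mu_u^N(\psi)=-\mu_u^N(\nabla\psi\cdot\nabla\Phi_{\mu_u^N}),\qquad
\frac d{du}\sqrt Y=-\frac{\Theta^2}{\sqrt Y}.
$$
Since $D$ is nonincreasing, we can use (4.7) until $D\le D_*$ and (4.8) afterwards. This gives
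$$
\int_0^t\Sigma\,du\le\frac12\int_0^tI^2du+C_1\mu_0^N(\psi)+C\sqrt{D_*^2+1}+Ct\varepsilon_N.
$$

Let $J_t$ be the Jacobian of the time-$t$ flow map relative to $\pi^{\otimes N}$. Liouville's formula and (3.6) imply, at every initial configuration $(x_1,\dots,x_N)$,
$$
\log J_t\ge\frac N2\int_0^tI^2du-C_2Nt\varepsilon_N-C_2\sum_i\langle x_i\rangle^p. \tag{5.1}
$$
The flow map is injective and $C^1$. Thus $\int J_t\,d\pi^{\otimes N}$ is the measure of its image, which is at most one. For $0<\theta<1$, Hölder's inequality gives
$$
\int\exp\Big(\frac{\theta N}2\int_0^tI^2du\Big)d\pi^{\otimes N}
\le e^{\theta C_2Nt\varepsilon_N}\Big(\int e^{\frac{\theta C_2}{1-\theta}\langle x\rangle^p}d\pi\Big)^{(1-\theta)N}.
$$
Choose $\theta$ so small that $\theta C_2\le1$ and the last integral is at most $e$. This proves (2.4).

By monotonicity and (2.3),
$$
\lambda_1t\,\sup_{u\ge t}D(\mu_u^N)^2\le\int_0^tI^2du. \tag{5.2}
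$$
Apply the entropy inequality
$$
\mathbb EZ\le\operatorname{KL}(P_0\mid\pi^{\otimes N})+\log\int e^Zd\pi^{\otimes N}
$$
to the exponent in (2.4). Together with (5.2), this proves (2.5). The Wasserstein bound follows from (3.4) and Jensen's inequality.

If $P_0\le M^N\pi^{\otimes N}$, then (2.4), (5.2) and Markov's inequality give
$$
\mathbb P\big(c\lambda_1tD(\mu_t^N)^2>2+\log M+2t\varepsilon_N\big)\le e^{-N-Nt\varepsilon_N}\le e^{-N-t}.
$$
Sum over $t=2^k$, $k\ge0$, and use monotonicity between these times. This proves (2). For $P_0=\pi^{\otimes N}$, the same estimate and the Borel–Cantelli lemma prove (3), because $\pi^{\otimes N}$ is equivalent to Lebesgue measure. ∎

### 5.2. Slow configurations integrate to second order

**Lemma 5.1.** For some $\kappa<\infty$, every $N$-point empirical measure satisfies
$$
\operatorname{Err}(\mu)\le C\log^\kappa(eN)\Big(\Theta(\mu)+D(\mu)^2+\frac1N\Big).
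$$

*Proof.* The class $\mathcal F$ is bounded in $H_\pi^s$. If $D\ge1$, then $\operatorname{Err}\le CD\le CD^2$.

Suppose $D\le1$. By (3.3), there is a radius $R=C\log^{1/p}(eN)\ge1$ such that all particles lie in $B(0,R)$ and $\int_{|x|\ge R}\langle x\rangle^\nu d\pi\le C/N$. Replacing $g\in\mathcal F$ by $\tilde g=g\,\chi(\cdot/R)$ changes its integration error by at most $C/N$.

The field $w=\nabla(1+A)^r\tilde g$ belongs to $C_c^s$, and
$$
|w|+|\operatorname{div}_\pi w|+\ell_w\le CR^{C}.
$$
With $\Phi=\Phi_\mu$,
$$
(\mu-\pi)(\tilde g)=\langle\Phi,\tilde g\rangle_{\mathcal H}=\pi(w\cdot\nabla\Phi)=\mu(w\cdot\nabla\Phi)-(\mu-\pi)(w\cdot\nabla\Phi).
$$
The first term on the right has absolute value at most $CR^C\Theta$. By Lemma 3.3, the second has absolute value at most $CR^C\|\Phi\|_s^2\le CR^CD^2$. ∎

*Proof of Theorem 2.3.* By (3.5), $\Theta(\mu_\tau^N)^2\le D(\mu_t^N)^2/(2t)$. Hence
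$$
\Theta(\mu_\tau^N)\le D(\mu_t^N)^2+1/t.
$$
Lemma 5.1 and (2.5) prove the first assertion, after increasing $\kappa$.

Each trajectory stays in a compact set, so $\Theta^2$ is Lipschitz in time. It is also integrable, and therefore tends to zero. Lemma 5.1 and Theorem 2.2(3) prove the second assertion. ∎

### 5.3. Proof of Proposition 2.4

The function $z\mapsto\pi(\chi_z)$ is positive and continuous, and it vanishes at infinity. For large $N$, choose $z$ with $\pi(\chi_z)=1/(2N)$. Then $e^{-U(z)}\asymp1/N$, so $m(z)\le C(\log N)^{(p-1)/p}$.

If $B_z$ contains a particle, take $g=\chi_z$. Then $(\mu-\pi)(g)\ge1/(2N)$. Otherwise take $g=\chi(2m(z)(\cdot-z))$, which is supported in $B_z$. Then $(\pi-\mu)(g)\ge c/N$.

In both cases $\|g\|_{\mathcal H}^2\le Cm(z)^{2s}/N$ and $c\,m(z)^{-3r-2}g\in\mathcal F$. Therefore
$$
D(\mu)^2\ge\frac c{N\,m(z)^{2s}},\qquad \operatorname{Err}(\mu)\ge\frac c{N\,m(z)^{3r+2}}.\qquad∎
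$$

## 6. The population flow and the all-time comparison

Throughout this section $1<p\le2$. We do not need the globally bounded velocity derivatives assumed in [15]. Their possible growth is offset by the decay of the target.

### 6.1. Bounded solutions are unique

Put $\phi=\langle x\rangle^{2-p}$ if $p<2$, and $\phi=1+\log\langle x\rangle$ if $p=2$.

**Lemma 6.1.** If $u\in L^\infty$ is centered and $\Phi=A^{-1}(1+A)^{-r}u$, then $\Phi\in C^{s+1}$ and
$$
|\nabla^j\Phi|\le C\|u\|_\infty\,m^j\phi,\qquad0\le j\le s+1.
$$

*Proof.* Normalize $\|u\|_\infty=1$. The resolvent is Markov, so the functions $g_k=(1+A)^{-k}u$ are bounded by one. Also $A\Phi=g_r$.

By (V2), $A\phi\ge c$ outside a fixed ball. On that ball, $|\Phi|\le C$ by (3.1). For large $C'$, the function $h=\pm\Phi-C'\phi$ is thus nonpositive on the ball and satisfies $Ah\le0$ outside it. Testing against $h_+\in H^1_\pi$ gives $\|\nabla h_+\|^2\le0$. Hence $h_+=0$, and $|\Phi|\le C'\phi$.

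Rescale $2B_z$ to a fixed ball. By (V1), $m(z)^{-2}A$ becomes a uniformly elliptic operator whose coefficients are bounded in every $C^k$, uniformly in $z$. Apply interior $L^q$ estimates, with $q>d$, successively to $(1+A)g_k=g_{k-1}$ and to $A\Phi=g_r$. The rescaled $\Phi$ has norm at most $C\phi(z)$ in $W^{2r+2,q}$ of a smaller ball. This space embeds in $C^{2r+1}$, and $2r+1\ge s+1$. ∎

Let $\rho_t$ be a bounded solution, and write $\Phi_t=\Phi_{\rho_t}$ and $v_t=-\nabla\Phi_t$. On a finite interval, $|\rho_t(v_t\cdot\nabla g)|\le C_T\|g\|_{\mathcal H}$. The weak equation therefore shows that $t\mapsto\Phi_t$ is Lipschitz in $\mathcal H$, with
$$
\langle\dot\Phi_t,g\rangle_{\mathcal H}=\rho_t(v_t\cdot\nabla g)
$$
for almost every $t$ and all $g\in\mathcal H$. In particular,
$$
\frac d{dt}D(\rho_t)^2=-2\rho_t(|v_t|^2). \tag{6.1}
$$

**Lemma 6.2.** Two bounded solutions with the same initial value coincide.

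*Proof.* Let $\rho,\tilde\rho$ be two such solutions on $[0,T]$, and allow constants to depend on their density bounds. Put $h=\Phi_{\tilde\rho}-\Phi_\rho$ and $y=\|h\|_{\mathcal H}^2$. Since $\tilde v=v-\nabla h$,
$$
\tfrac12\dot y=-\tilde\rho(|\nabla h|^2)+(\tilde\rho-\rho)(v\cdot\nabla h)\le\langle h,v\cdot\nabla h\rangle_{\mathcal H}.
$$
By Lemma 6.1, case (1) of Lemma 3.3 applies, and
$$
\ell_v+|\operatorname{div}_\pi v|\le Cm^2\phi\le C\langle x\rangle^p(1+\log\langle x\rangle).
$$
Split the resulting integral at $\langle x\rangle^p=K\ge2$. On the inner region use $\|h\|_s^2\le Cy$. On the outer region use the polynomial bound on $|h|_s$ from Lemma 6.1. We obtain
$$
\dot y\le C\big(yK\log K+e^{-cK}\big).
$$
For small $y>0$, take $K=c^{-1}\log(1/y)$. Then
$$
\dot y\le Cy\log(1/y)\log\log(1/y).
$$
The reciprocal of the right side is not integrable at zero. Since $y(0)=0$, Osgood's lemma gives $y\equiv0$. ∎

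### 6.2. Existence and finite-time convergence

We use the representation theorem [1, Proposition 8.1.8]. Suppose that a weakly continuous curve of probability measures solves the continuity equation with velocity $v$ on $[0,T]$. Suppose also that $v$ is locally bounded and locally Lipschitz in space, uniformly in time, and that $\int_0^T\rho_t(|v_t|)\,dt<\infty$. Then the characteristics exist on $[0,T]$ for $\rho_0$-almost every starting point, and $\rho_t$ is the image of $\rho_0$ under their flow.

**Proposition 6.3.** Let $\rho_0=f_0\pi$ with $f_0$ bounded. Suppose that deterministic configurations satisfy $D(\mu_0^N,\rho_0)\to0$. Then a bounded solution $\rho_t$ exists, and $\sup_{t\le T}D(\mu_t^N,\rho_t)\to0$ for every $T$.

*Proof.* Write $\Phi_t^N=\Phi_{\mu_t^N}$. By (3.5), these functions are bounded in $\mathcal H$. They solve
$$
A(1+A)^r\Phi_t^N=e^V\mu_t^N-1
$$
in distributions. The right side is bounded in $H^{-r}_{\rm loc}$ because $r>d/2$. By interior regularity, the family $(\Phi^N_t)$ is bounded in $H^{r+2}_{\rm loc}$, and hence precompact in $C^2_{\rm loc}$.

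The measures $\mu_t^N$ have bounded second moments, since $|x|^2\in H^s_\pi$. For $g\in C_c^\infty$, the functions $t\mapsto\mu_t^N(g)$ are uniformly Lipschitz. Along a subsequence there is therefore a weakly continuous curve $\rho_t$ such that $\mu^N_{t_N}\rightharpoonup\rho_t$ whenever $t_N\to t$. The corresponding potentials converge to $\Phi_{\rho_t}$ weakly in $\mathcal H$ and in $C^2_{\rm loc}$. Thus $\rho$ solves (2.2). Fatou's lemma and (3.5) give
$$
\int_0^t\rho_u(|v_u|^2)\,du\le\liminf_N\int_0^{t_N}\Theta(\mu_u^N)^2du<\infty. \tag{6.2}
$$

We next bound the density. For $0\le g\in C_c^\infty$, positivity of the resolvent gives
$$
\int gA\Phi^N_t\,d\pi=(\mu_t^N-\pi)\big((1+A)^{-r}g\big)\ge-\pi(g).
$$
In the limit, $\operatorname{div}_\pi v_t=A\Phi_{\rho_t}\ge-1$. By the representation theorem, $\rho_t$ is transported by an injective $C^1$ flow whose Jacobian relative to $\pi$ is at least $e^{-t}$. Hence $\rho_t\le e^t\|f_0\|_\infty\pi$. So $\rho$ is a bounded solution, and Lemma 6.2 shows that the whole sequence converges to it.

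Finally, (3.5), (6.1) and (6.2) imply
$$
\limsup_ND(\mu^N_{t_N})^2\le D(\rho_0)^2-2\int_0^t\rho_u(|v_u|^2)\,du=D(\rho_t)^2.
$$
The weak convergence of $\Phi^N_{t_N}$ in $\mathcal H$ is therefore strong. Since $t_N\to t$ was arbitrary and $t\mapsto\Phi_{\rho_t}$ is continuous, the convergence is uniform on $[0,T]$. ∎

### 6.3. Proof of Theorem 2.5

Realize the initial positions as one infinite independent sequence. The $\mathcal H$-valued variables $G(\cdot,X_i(0))$ have mean $\Phi_{\rho_0}$. They are integrable, because their norms are at most $Ce^{U(X_i(0))/2}$. The Hilbert-space law of large numbers gives $D(\mu_0^N,\rho_0)\to0$ almost surely and in $L^1$.

Lemma 6.2 and Proposition 6.3 now give existence, uniqueness, and almost sure convergence on each $[0,T]$. This convergence also holds in $L^1$, because
$$
\sup_{t\ge0}D(\mu_t^N,\rho_t)\le D(\mu_0^N)+D(\rho_0)
$$
and the right side is uniformly integrable. Letting $N\to\infty$ in (2.5) yields $D(\rho_T)^2\le C(1+\mathsf H)/T$.

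We conclude with the stitching inequality of [15, §5]. Both flows decrease $D$, so for $t\ge T$,
$$
D(\mu_t^N,\rho_t)\le D(\mu_T^N)+D(\rho_T)\le D(\mu_T^N,\rho_T)+2D(\rho_T).
$$
Let $N\to\infty$ and then $T\to\infty$. This proves the assertion for $D$. The assertion for $W_1$ follows from (3.4) and Jensen's inequality. ∎

## 7. Inexact kernels and finite steps

A symmetric approximate kernel has an exactly monotone energy of its own. Since (4.8) holds at every configuration, the volume argument can be applied directly to the numerical trajectory.

*Proof of Theorem 2.6.* Put
$$
\widetilde E=\frac1{N^2}\sum_{i,j}\widetilde G(x_i,x_j),\qquad \tilde b=-\frac N2\nabla\widetilde E,\qquad \mathsf T=\mathrm{id}+\eta\tilde b.
$$
By symmetry of $\widetilde G$, the map $\mathsf T$ is the stated update.

By (3.3), we can choose $a_0$ so that $D\le N+1$ places every particle at distance at least one from the complement of $K_N$. On the convex set $K_N^N$, the $C^2$ norms of $D^2$, $\widetilde E$ and $\sum_iV(x_i)$ are bounded by a fixed power of $N$, independent of $a$. This follows from Lemma 3.2 and (V1).

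For sufficiently large $a$, the map $\mathsf T$ is therefore injective on $K_N^N$ and moves each particle by less than one. On that set we also have
$$
|\widetilde E-D^2|\le\frac1{2N},\qquad \Theta^2\le\frac2N|\tilde b|^2+\frac1{N^2}.
$$
Let $j$ be the Jacobian of $\mathsf T$ relative to $\pi^{\otimes N}$. After increasing $a$, Taylor's formula gives, on $\{D\le N+1\}$,
$$
\widetilde E\circ\mathsf T\le\widetilde E-\frac\eta N|\tilde b|^2,\qquad
\log j\ge\eta\big(\operatorname{div}_{\pi^{\otimes N}}b-1\big). \tag{7.1}
$$
By induction, trajectories starting in $\{D\le R\}$ remain in $\{D\le R+1\}$ and satisfy
$$
D(\mu_k)^2\le D(\mu_l)^2+1/N\qquad(k\ge l). \tag{7.2}
$$

Let $\widetilde Y_k$ be the value of $\widetilde E+1/N$ at step $k$. It lies between $Y_k/2$ and $3Y_k/2$. The first inequality in (7.1) gives
$$
\eta\frac{\Theta(\mu_k)^2}{\sqrt{Y_k}}\le C\Big(\sqrt{\widetilde Y_k}-\sqrt{\widetilde Y_{k+1}}\Big)+\eta N^{-3/2}.
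$$
Sum the second inequality in (7.1) over $k<n$, using (3.6), (4.8), (2.3) and (7.2). The weighted Jacobian $J_n$ of $\mathsf T^n$ satisfies
$$
\log J_n\ge cNn\eta\,D(\mu_n)^2-CNn\eta\,\varepsilon_N-CNR.
$$
Injectivity gives $\int_{\{D\le R\}}J_n\,d\pi^{\otimes N}\le1$. By Jensen's inequality, $\mathbb E\log J_n\le N\mathsf H$. Rearranging and applying (7.2) proves the theorem. ∎

## 8. Scope and further directions

The results determine the exponent of $N$ in two integration problems, but they leave a logarithmic gap. Theorem 2.2 controls every late time. The stronger rate in Theorem 2.3 is proved at a time of small speed and in the long-time limit; we do not claim it at every time.

The population comparison is qualitative, and it requires $p\le2$ and a bounded initial density ratio. Neither restriction applies to the particle rates, whose proofs do not use the population equation.

We have not tracked the dependence of the constants on the dimension or on the separation of mixture components. Theorem 2.6 specifies a sufficient accuracy for the kernel, but it does not bound the cost of computing that kernel.

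## Appendix A. Weighted Sobolev estimates

*Proof of Lemma 3.1.* For $a\ge0$, (V2) gives $-\operatorname{div}_\pi(m^{2a}\xi)\ge cm^{2a+2}-C_a$. Multiply by $g^2$, with $g\in C_c^\infty$, and integrate by parts. Cauchy–Schwarz yields
$$
\|m^{a+1}g\|\le C_a\big(\|m^a\nabla g\|+\|g\|\big). \tag{A.1}
$$
Iterating gives $\|h\|_k\asymp\sum_{j\le k}\|\nabla^jh\|$ on $C_c^\infty$. Cut off by $\chi(\cdot/R)$ and mollify to see that $C_c^\infty$ is dense for both norms. The equivalence therefore holds in general.

In particular, $H_\pi^1$ is the form domain of $A$. Since $m\to\infty$, Rellich's theorem makes its embedding in $L^2(\pi)$ compact. Only constants have zero Dirichlet energy, so $\lambda_1>0$.

We identify the higher domains by induction. By (V1), $A:H_\pi^{k+2}\to H_\pi^k$ is bounded. Conversely, let $h\in H_\pi^{k+1}\cap\operatorname{Dom}A$ with $Ah\in H_\pi^k$. For the bounded Lipschitz weight $\omega=\min\{m,R\}^{k+1}$,
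$$
\|\nabla(\omega h)\|^2=\int\omega^2h\,Ah\,d\pi+\|h\nabla\omega\|^2
\le\|m\omega h\|\,\|m^kAh\|+C\|h\|_{k+1}^2.
$$
Combine this with (A.1) for $a=0$ and $g=\omega h$, and let $R\to\infty$. We obtain
$$
\|m^{k+2}h\|\le C\big(\|Ah\|_k+\|h\|_{k+1}\big).
$$
Interior elliptic estimates on the rescaled cells, uniform by (V1), give
$$
\int_{B_z}|h|_{k+2}^2\,d\pi\le C\int_{2B_z}\big(|Ah|_k^2+m^{2k+4}h^2\big)\,d\pi.
$$
Summing over $z\in\mathcal Z$ shows that $\|h\|_{k+2}\le C(\|Ah\|_k+\|h\|_{k+1})$. This completes the induction.

Finally, (3.1) is the ordinary Sobolev inequality on the rescaled ball $B_z$, together with $\pi(B_z)\asymp e^{-U(z)}$. ∎

## Appendix B. Gaussian mixtures with arbitrary covariances

Write $e^{-V}=\sum_je^{-Q_j}$, where each $Q_j$ is a quadratic polynomial with positive definite Hessian. Let $\alpha_j=e^{V-Q_j}$, so that $\alpha_j\ge0$ and $\sum_j\alpha_j=1$. Then
$$
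\nabla V=\sum_j\alpha_j\nabla Q_j,\qquad
\nabla\alpha_j=-\sum_l\alpha_j\alpha_l\nabla(Q_j-Q_l).
$$
The first identity gives (V2) with $p=2$. By induction, each entry of $\nabla^kV$ is a polynomial in $(\alpha,x)$ of degree at most $k$ in $x$. This gives (V1).

Next,
$$
x\cdot\nabla(Q_j-Q_l)=2(Q_j-Q_l)+O(\langle x\rangle),\qquad \alpha_j\alpha_l\le e^{-|Q_j-Q_l|}.
$$
Hence $x\cdot\nabla\alpha_j=O(\langle x\rangle)$. It follows that $(x\cdot\nabla)\nabla^kV=O(\langle x\rangle^{k+1})$, which proves (V3).
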